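# Limits of Closed-Form Optimization of Ridge Parameters in Multivariate Generalized Ridge Regression

Claude

*Autonomous unpublished manuscript*

### Abstract

In multivariate generalized ridge regression, the ridge parameters minimizing the generalized $C_p$ and extended GCV criteria are known in closed form. Both criteria measure fit by the Lawley–Hotelling trace. We determine how far this extends to other distances, for continuously distributed responses and analytic criteria with algebraic stationarity equations. Let $p$ be the number of responses, $\nu=p(p+1)/2$, and $a$ the number of eigenvalues that a minimizer retains. The following statements hold almost surely. If the distance is not a function of a weighted trace and $a\ge6\nu$, the minimizer cannot be expressed by radicals. For a distance $\operatorname{tr}\varphi(B)$ with non-affine $\varphi$, $p\ge3$ and $a\ge8\nu$, every expression by radicals and polynomial roots needs a polynomial of degree at least $2^{\nu-1}\binom{a-1}{\nu-1}$. For fixed $p$, the order $a^{\nu-1}$ is attained by the standard criteria of this kind. For AIC and BIC, a closed form exists exactly when $p=1$ or $a\le1$.

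**Key words:** Closed form, Galois group, Generalized ridge regression, Lower bound, Model selection criterion, Multivariate analysis.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses and $X$ a fixed, centered $n\times k$ matrix of rank $k$, where $n\ge k+p+1$. We work with the model
$$Y=1_n\mu'+X\Xi+\mathcal E,$$
and assume only that $Y$ has a Lebesgue density. Multivariate generalized ridge (MGR) regression (Yanagihara *et al.*, 2009) extends the method of Hoerl & Kennard (1970). It assigns one ridge parameter to each eigenvalue of $X'X$, and these parameters are commonly chosen by minimizing a model selection criterion (MSC).

This minimization can often be done explicitly. Nagai *et al.* (2012) did so for the generalized $C_p$ ($GC_p$) criterion. For $p=1$, Yanagihara (2018) treated generalized cross-validation (GCV), and Ohishi *et al.* (2020) treated a wide class containing the extended GCV (EGCV) criterion and the generalized information criterion (GIC). Ohishi (2021) raised the question of closed forms for other criteria when $p>1$. He reduced every criterion based on a weighted Lawley–Hotelling trace to a one-dimensional problem, which needs at most a quadratic equation for the $GC_p$ and EGCV criteria. He also introduced criteria based on general distances, including the multivariate GIC. For these he gave iterative algorithms, among them the plug-in iteration method (PIM).

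We prove a converse to his reduction. Among analytic criteria with algebraic stationarity equations, only weighted traces can be optimized by equations of bounded degree as the number of retained eigenvalues grows. No choice of penalty in the class avoids this. For the standard criteria built on his other four distances, we find the exact order of the necessary degree when $p\ge3$. These results concern exact formulas, not the cost of numerical approximation.

Bajaj (1988) used Galois theory to rule out closed forms in optimization. In statistics, Gross *et al.* (2012) computed algebraic degrees for variance component models, and Okamura & Otobe (2021) showed that the Cauchy maximum likelihood estimator has no closed form for certain small sample sizes. Those works treat specified objective functions, whereas we need a bound that holds for a whole class. We borrow from Harris (1979) the idea of deriving transitivity from the irreducibility of a variety of tuples of solutions. Multiple transitivity is used in a similar way by Hashimoto & Kadets (2022); see Sottile & Yahl (2021) for a survey.

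Section 2 defines the class of criteria and the degree of a formula. Section 3 gives the converse, and Section 4 gives the exact order. Section 5 settles the existence of closed forms for the GIC. The proofs are collected in the Appendix.

## 2. Preliminaries

Write $X=P_1D^{1/2}Q'$, where $P=(P_1,P_2)$ and $Q$ are orthogonal and $D$ is diagonal. For ridge parameters $\delta\in[0,1]^k$, the MGR estimator is $Q\{I_k-\operatorname{diag}(\delta)\}D^{-1/2}P_1'Y$. The $j$th eigenvalue is *removed* if $\delta_j=1$ and *retained* otherwise. Put
$$W=Y'(P_2P_2'-1_n1_n'/n)Y,\qquad Z=(z_1,\dots,z_k)'=P_1'YW^{-1/2},$$
$$B_\delta=\sum_{j=1}^k\delta_j^2z_jz_j',\qquad s_\delta=\sum_{j=1}^k\delta_j,\qquad \operatorname{df}(\delta)=p(1+k-s_\delta).$$
The criteria of Ohishi (2021) have the form
$$\operatorname{MSC}(\delta)=f\big(g(B_\delta),\operatorname{df}(\delta)\big),$$
where $g$ is called the distance. Let $\mathcal P$ be the cone of positive semidefinite $p\times p$ matrices, and let $\langle A,B\rangle=\operatorname{tr}(AB)$.

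**Definition 1. (Class of algebraic MSCs)** An MSC is *algebraic* if it satisfies the following conditions.

(A1) $g$ is real analytic near $\mathcal P$, and its gradient $\dot G(B)$ is positive definite whenever $B$ is.

(A2) $f(r,u)$ is real analytic near $g(\mathcal P)\times[p,p(1+k)]$, with positive partial derivatives $\dot f_r$ and $\dot f_u$.

(A3) Let $\tau(r,s)$ be the value of $p\dot f_u/(2\dot f_r)$ at $(r,p(1+k-s))$. The map
$$\mathcal G(B,s)=\dot G(B)/\tau(g(B),s)$$
is semialgebraic on $\mathcal P\times[0,k]$.

It is *rational of degree $e$* if, in addition, $\mathcal G=R_1/R_0$, where the matrix $R_1$ and the scalar $R_0$ are real polynomials of degree at most $e$, and $R_0$ has no zero on $\mathcal P\times[0,k]$.

Condition (A3) concerns only the stationarity equations, so $f$ and $g$ may contain logarithms.

For $\hat\delta\in(0,1]^k$, write $\hat B=B_{\hat\delta}$, $\hat s=s_{\hat\delta}$ and $\hat\Gamma=\mathcal G(\hat B,\hat s)$. We call $\hat\delta$ a *stationary point* if
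$$\hat\delta_j\,z_j'\hat\Gamma z_j=1\quad\text{whenever }\hat\delta_j<1.\tag{2.1}$$
We denote its number of retained eigenvalues by $a$. Since
$$\partial\operatorname{MSC}/\partial\delta_j=p\dot f_u\{\delta_jz_j'\mathcal G(B_\delta,s_\delta)z_j-1\},$$
every local or global minimizer is a stationary point.

Let $K_0\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $X$, $P$ and $P_2'Y$, the real coefficients defining $\mathcal G$, and any prescribed countable set of real constants. It contains the entries of $W^{1/2}$, so $K_0(Z)=K_0(Y)$. Thus the decompositions of $X$ and $W$ are available to a formula at no cost.

**Definition 2. (Solution degree)** The solution degree $\operatorname{sd}(\hat\delta)$ is the least $m\ge1$ such that $\hat\delta_1,\dots,\hat\delta_k$ lie in a finite tower of fields over $K_0(Z)$ in which each step adjoins a radical or a root of a polynomial of degree at most $m$.

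We say that $\hat\delta$ has a *closed form* if $\operatorname{sd}(\hat\delta)=1$. This allows Cardano's and Ferrari's formulas, sorting, case distinctions and comparison of finitely many candidates.

Given $P_2'Y$, the field $K_0$ is countable and $Z$ has a density. Hence the entries of $Z$ are almost surely algebraically independent over $K_0$. All the results below hold on this event, for every stationary point.

## 3. Distances Admitting Closed Forms

We say that $g$ is of *trace type* if $g(B)$ is a function of $\operatorname{tr}(AB)$ for a fixed positive definite $A$. The Lawley–Hotelling distance is the case $A=I_p$. The first part of the next theorem is essentially the reduction of Ohishi (2021), and the second is its converse (see Appendix A.2 for the proof).

**Theorem 1.** *For an algebraic MSC, the following statements hold almost surely.*

(1) *If $g$ is of trace type and the MSC is rational of degree $e$, then $\operatorname{sd}(\hat\delta)\le2e+1$.*

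(2) *If $g$ is not of trace type and $a\ge6\nu$, where $\nu=p(p+1)/2$, then*
$$\operatorname{sd}(\hat\delta)\ge\lfloor a/\nu\rfloor-1\ge5.$$

The lower bound does not involve $f$ or $g$, which may therefore depend on $n$ and $k$.

### 3.1. Example

For stationary points in the whole class, the linear order in Theorem 1 cannot be raised. Let $p=2$, $g(B)=|B|$ and $a=k\ge2$, and let $f$ be linear, so that $\tau$ is constant. Put $t_j=z_{j2}/z_{j1}$, and factor
$$(1,t)\hat\Gamma(1,t)'=\gamma(t-\zeta)(t-\bar\zeta).$$
We have $\hat B=\tau\operatorname{adj}\hat\Gamma$. Hence $b'\hat Bb=0$ for $b=(-\bar\zeta,1)'$, and by (2.1) this reads
$$\sum_{j=1}^k\frac1{z_{j1}^2(t_j-\zeta)^2}=0.$$
Thus $\zeta$ and $\bar\zeta$ solve an equation of degree $2k-2$, and $\gamma$ is then a cube root. Therefore $\operatorname{sd}(\hat\delta)\le2k-2$.

Conversely, every root $\zeta$ is nonreal and gives a positive solution of these equations. Replacing $Z$ by $cZ$ multiplies that solution by $c^{-4/3}$. So such stationary points exist for a nonempty open set of data.

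## 4. Exact Order for Spectral Distances

The other four distances of Ohishi (2021) have the form $g(B)=\operatorname{tr}\varphi(B)$, with
$$\varphi(x)=\begin{cases}\log(1+x)&\text{(likelihood ratio, LR)}\\ x/(1+x)&\text{(Bartlett–Nanda–Pillai, BNP)}\\ \log(1+x)-x/(1+x)&\text{(maximum likelihood, ML)}\\ x^2/2&\text{(generalized least squares, GLS).}\end{cases}$$
For distances of this form the lower bound is much larger (see Appendix A.3 for the proof).

**Theorem 2.** *Let $p\ge3$. Consider an algebraic MSC with $g(B)=\operatorname{tr}\varphi(B)$, where $\varphi$ is analytic on $[0,\infty)$ and not affine. Almost surely, if $a\ge8\nu$, then*
$$\operatorname{sd}(\hat\delta)\ge2^{\nu-1}\binom{a-1}{\nu-1}.$$

The following bound has the same exponent (see Appendix A.4 for the proof).

**Proposition 1.** *Consider an MSC that is rational of degree $e$. Almost surely, if $a\ge\nu$, then*
$$\operatorname{sd}(\hat\delta)\le\nu(2e+1)(2ea+1)^{\nu-1}.$$

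### 4.1. Examples

**Linear penalties.** Up to an additive constant, the GIC is $ng(B_\delta)+\alpha\operatorname{df}(\delta)$ with the LR-distance and $\alpha>0$. It is AIC for $\alpha=2$ and BIC for $\alpha=\log n$. The same form can be used with the other three distances. In each case $\tau=\alpha p/(2n)$ and $\mathcal G=\varphi'(B)/\tau$, so the criterion is rational of degree $2p$.

**The corrected AIC.** Ohishi (2021) combines the LR-distance with $f(r,u)=nr+np(n+u)/(n-p-1-u)$, up to an additive constant. If $n-p-1>p(1+k)$, this criterion is rational of degree $p+1$.

**The PIM.** A fixed point $\hat\delta$ of the PIM with the EGCV criterion minimizes
$$\langle I_p+B_\delta,\dot G(\hat B)\rangle\big/\{1-\operatorname{df}(\delta)/(np)\}^\alpha$$
over $\delta$. At $\delta=\hat\delta$, the numerator equals $p$ for the LR-distance and $p-g(\hat B)$ for the BNP-distance. Logarithmic differentiation shows that $\hat\delta$ is a stationary point of the MSC with, respectively,
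$$f(r,u)=\frac rp-\alpha\log\Big(1-\frac u{np}\Big),\qquad f(r,u)=-\log(p-r)-\alpha\log\Big(1-\frac u{np}\Big).$$
Both criteria are rational of degree $2p$.

**Corollary 1.** *Let $p\ge3$. There are positive constants $c_p$ and $C_p$, depending only on $p$, such that in each of these examples, almost surely,*
$$c_p\,a^{\nu-1}\le\operatorname{sd}(\hat\delta)\le C_p\,a^{\nu-1}\quad\text{whenever }a\ge8\nu.$$

Large values of $a$ do occur. If $\log(1+\|z_j\|^2)>\alpha pk/n$ for all $j$, comparison with $\delta=0$ shows that every global minimizer of the GIC has $a=k$. This event has positive probability under normality. In Table 3 of Ohishi (2021), with $p=5$ and $k=150$ or $250$, AIC removes fewer than 2% of the eigenvalues on average. For $p=5$ and $a=120$, the bound in Theorem 2 already exceeds $10^{21}$.

## 5. Closed Forms for the GIC

We do not claim that the thresholds $6\nu$ and $8\nu$ are optimal. For the GIC, the existence of a closed form can be decided for every $a$ (see Appendix A.5 for the proof).

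**Theorem 3.** *For the GIC with any fixed $\alpha>0$, almost surely, $\hat\delta$ has a closed form if and only if $p=1$ or $a\le1$. If $p\ge2$ and $a\ge2$, then $\operatorname{sd}(\hat\delta)\ge8$, with equality when $a=2$.*

Thus the closed form known for $p=1$ already fails with two responses and two retained eigenvalues.

## Appendix

### A.1. Auxiliary Lemmas

Let $L\subset\mathbb C$ be a countable field. A point of an irreducible variety defined over $L$ is *generic over $L$* if its transcendence degree over $L$ equals the dimension of the variety. Any two such points are related by an automorphism of $\mathbb C$ fixing $L$. We repeatedly use the fact that $m$ linearly independent rational functions over $L$, evaluated at $m$ independent generic points, give a nonsingular matrix.

A *section* of a group is a quotient of a subgroup. The symmetric and alternating groups are denoted by $\mathfrak S_N$ and $\mathfrak A_N$.

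**Lemma A.1.** *Let $L\subset\mathbb C$ contain all roots of unity, and let $L'/L$ be a finite extension contained in a tower as in Definition 2, with degree bound $m$. If $\mathfrak A_N$, $N\ge5$, is a section of the Galois group of the normal closure of $L'/L$, then $m\ge N$.*

*Proof.* The normal closure of the tower is built by successively splitting binomials and polynomials of degree at most $m$. Its Galois group therefore has a subnormal series whose factors are cyclic or subgroups of $\mathfrak S_m$. The nonabelian simple group $\mathfrak A_N$ must be a section of one factor. Hence $N!/2\le m!$, and so $m\ge N$. ∎

Renumber the rows of $Z$ so that $1,\dots,a$ are retained. Put
$$B_0=\sum_{j>a}z_jz_j',\qquad s_0=k-a,$$
and let $K_1$ be the algebraic closure of $K_0(z_{a+1},\dots,z_k)$. For $j\le a$, define
$$v_j=z_j/z_{j1},\qquad w_j=z_{j1}^{-2},\qquad V_j=v_jv_j',\qquad \ell_j(\Gamma)=v_j'\Gamma v_j.$$
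We call a vector with first coordinate 1 a *direction*. Let $K$ be the algebraic closure of $K_1(v_1,\dots,v_a)$. The $v_j$ are independent generic directions over $K_1$, and $w=(w_1,\dots,w_a)$ is generic over $K$. Both fields are stable under complex conjugation.

By (2.1), $\hat\delta_j=w_j/\ell_j(\hat\Gamma)$. Hence $\hat\lambda=(\hat B,\hat\Gamma)$ satisfies
$$B-B_0=\sum_{j=1}^a\frac{w_jV_j}{\ell_j(\Gamma)^2},\tag{A.1}$$
and $\hat s-s_0=\langle\hat B-B_0,\hat\Gamma\rangle$.

For the rest of this subsection, let $a\ge\nu$. Any $\nu$ of the $V_j$ form a basis of the space $\operatorname{Sym}$ of complex symmetric matrices. For each pair $\lambda=(B,\Gamma)$, equation (A.1) imposes $\nu$ linear equations on $w$. Call pairs $\lambda_1,\dots,\lambda_t$ satisfying (A.1) *independent* if the resulting $t\nu$ equations have full rank. A single pair is always independent. For independent pairs,
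$$a\le\operatorname{trdeg}_KK(\lambda_1,\dots,\lambda_t,w)\le\operatorname{trdeg}_KK(\lambda_1,\dots,\lambda_t)+a-t\nu.\tag{A.2}$$

**Lemma A.2.** *Let $\Lambda$ be the Zariski closure of $\hat\lambda$ over $K_1$. Then $\Lambda$ is irreducible of dimension $\nu$, and $\hat\lambda$ is generic in $\Lambda$ over $K$. On a real neighborhood of $\hat B$, there is an analytic function $s(B)\in(s_0,k)$ such that*
$$s(B)-s_0=\langle B-B_0,\mathcal G(B,s(B))\rangle,\qquad \big(B,\mathcal G(B,s(B))\big)\in\Lambda.\tag{A.3}$$

*Proof.* Suppose that $B-B_0$ is positive definite, as it is for $B=\hat B$. The analytic function
$$s\mapsto s-s_0-\langle B-B_0,\mathcal G(B,s)\rangle$$
is negative at $s_0$, so it has finitely many zeros in $[s_0,k]$. The set of all these zeros $(B,s)$ is semialgebraic over $K_1\cap\mathbb R$. It follows that $\hat s$ and $\hat\Gamma$ are algebraic over $K_1(\hat B)$, and so $\dim\Lambda\le\nu$. Inequality (A.2) with $t=1$ now gives the first assertion. It also shows that $\hat B$ is generic in $\operatorname{Sym}$ over $K$.

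By semialgebraic cell decomposition (Bochnak *et al.*, 1998, Chap. 2), the set of zeros is a finite union of graphs of analytic semialgebraic functions over cells defined over $K_1\cap\mathbb R$. A semialgebraic set over this field that contains the generic point $\hat B$ contains a neighborhood of it. Applied to the cell of $\hat B$, this gives $s(B)$. Applied to the equations of $\Lambda$ along the graph, it gives the second part of (A.3). ∎

A *solution* will mean a point of $\Lambda$ that has all $\ell_j(\Gamma)\ne0$ and satisfies (A.1).

**Lemma A.3.** *Every solution is algebraic over $K(w)$, and any two independent $t$-tuples of solutions are conjugate over $K(w)$. Let $\mathfrak G$ be the Galois group over $K(w)$ of the field generated by all solutions. If $\mathfrak A_N$, $N\ge5$, is a section of $\mathfrak G$, then $\operatorname{sd}(\hat\delta)\ge N$.*

*Proof.* The variety $\Lambda^t$ is irreducible of dimension $t\nu$, so equality holds throughout (A.2). An independent tuple is therefore algebraic over $K(w)$ and generic in $\Lambda^t$ over $K$. Moreover, $w$ is generic in the affine space that the tuple defines. These conditions determine $(\lambda_1,\dots,\lambda_t,w)$ up to isomorphism over $K$, which proves conjugacy. In particular, the solutions are exactly the conjugates of $\hat\lambda$.

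Adjoining the square roots of the $w_j$ to $K(w)$ gives a field containing $K_0(Z)$. By (2.1), $\hat\lambda$ is a rational function of $\hat\delta$ and $Z$. A tower for $\hat\delta$ over $K_0(Z)$ thus gives one for $\hat\lambda$ over $K(w)$ with the same degree bound. Lemma A.1 finishes the proof. ∎

### A.2. Proof of Theorem 1

For (1), we may take $A=\mathcal G(I_p,0)$ and $a\ge1$. Then $\hat\Gamma=A/h$ for some $h$, and $\hat\delta_j=h/(z_j'Az_j)$ for $j\le a$. Substitution in $R_0A=hR_1$ gives equations of degree at most $2e+1$ in $h$. They are not all identically zero, since $R_0(B_0,s_0)\ne0$. This proves (1).

For (2), note that $p\ge2$, and put $t=\lfloor a/\nu\rfloor-1$. We construct an independent $t$-tuple of solutions. Let $(\lambda_1,\dots,\lambda_t)$ be generic in $\Lambda^t$ over $K$. Write $\lambda_i=(B_i,\Gamma_i)$ and $q_i(v)=v'\Gamma_iv$.

*Step 1: the forms $q_i$ are pairwise coprime.* The form $v'\hat\Gamma v$ is irreducible if $p\ge3$, and is a product of two complex conjugate factors if $p=2$. If one of its irreducible factors were proportional to a form over $K$, the whole form would be as well. Then $\Gamma$ would be proportional to $\hat\Gamma$ throughout $\Lambda$. By (A.3) and analyticity, $\dot G(B)$ would be proportional to $\hat\Gamma$ on $\mathcal P$. So $g$ would be constant on the convex slices $\{B\in\mathcal P:\operatorname{tr}(\hat\Gamma B)=c\}$, contrary to the assumption.

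The same conclusion holds for each $q_i$ by conjugacy. For $i\ne j$, the algebraic closures of $K(\lambda_i)$ and $K(\lambda_j)$ intersect in $K$. Hence $q_i$ and $q_j$ have no common factor.

Consequently, $\sum_ib_i/q_i^3=0$ with quartic forms $b_i$ forces $q_i^3\mid b_i$, and so $b_i=0$. The same is true of $\sum_ib_i/q_i^2=0$ with quadratic forms $b_i$.

*Step 2: the $\lambda_i$ can be made nondegenerate solutions simultaneously.* The derivative of (A.1) along $\Lambda$ is
$$\mathcal J(\lambda,w):T_\lambda\Lambda\to\operatorname{Sym},\qquad(\dot B,\dot\Gamma)\mapsto\dot B+2\sum_j\frac{w_j\ell_j(\dot\Gamma)}{\ell_j(\Gamma)^3}V_j.$$
It is invertible at $(\hat\lambda,w)$. Indeed, (A.1) has independent differentials there, and this is a generic point of the $a$-dimensional variety that it defines. The projection to $w$ is dominant, so its differential is bijective at that point.

With $q(v)=v'\Gamma v$, both (A.1) and $\mathcal J$ depend on the directions and weights only through the functional
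$$b\mapsto\sum_jw_j\,b(v_j)/q(v_j)^3\quad\text{on quartic forms }b.\tag{A.4}$$
Each $\lambda_i$ is conjugate to $\hat\lambda$ over $K$. So for each $i$ there is a functional for which (A.1) holds at $\lambda_i$ and $\mathcal J$ is invertible.

Take $c\ge t\nu$ independent generic directions over $K_1(\lambda_1,\dots,\lambda_t)$. For $c=a$, we may use $v_1,\dots,v_a$. Let $\mathcal W_c$ be the set of weights for which (A.1), with $c$ terms, holds at every $\lambda_i$. By Step 1, it is an affine space with free coordinates $w_j$, $j>t\nu$.

For large $c$, Step 1 allows us to prescribe all $t$ functionals (A.4). Thus, for each $i$, $\det\mathcal J(\lambda_i,\cdot)$ is a nonzero polynomial on $\mathcal W_c$. Its degree is at most $\nu$, so one of its monomials involves at most $\nu$ free coordinates. The polynomial remains nonzero when the other free coordinates are set to zero. Generic directions are interchangeable, and $a\ge(t+1)\nu$. Therefore the polynomial is nonzero on $\mathcal W_a$.

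*Step 3: conclusion.* Let $\tilde w$ be generic in $\mathcal W_a$ over $K(\lambda_1,\dots,\lambda_t)$. By Step 2, every $\lambda_i$ is an isolated solution for the weights $\tilde w$, and hence is algebraic over $K(\tilde w)$. It follows that
$$\operatorname{trdeg}_KK(\tilde w)=t\nu+(a-t\nu)=a.$$
After applying an automorphism over $K$, we may assume that $\tilde w=w$. Every reordering of $(\lambda_1,\dots,\lambda_t)$ is then an independent tuple of solutions. By Lemma A.3, $\mathfrak S_t$ is a section of $\mathfrak G$ and $\operatorname{sd}(\hat\delta)\ge t$. This proves Theorem 1.

### A.3. Proof of Theorem 2

On $\Lambda$, define $\sigma=\langle B-B_0,\Gamma\rangle$ and $\Phi=\sigma\Gamma$.

**Lemma A.4.** *Under the assumptions of Theorem 2, the map $\Phi:\Lambda\to\operatorname{Sym}$ is dominant.*

*Proof.* Suppose not. Then the differential of $B\mapsto\Phi$ is singular everywhere on the graph (A.3). Put
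$$\rho=\varphi'/\varphi'',\qquad\xi(B)=\langle B-B_0,\varphi'(B)\rangle,\qquad\eta(B)=\operatorname{tr}\{\varphi'(B)\rho(B)\}.$$
On the graph we have $\sigma=s-s_0$, $\sigma\tau(g,s)=\xi$ and $\Phi=\sigma^2\dot G/\xi$.

The Hessian of $g$ is invertible at $xI_p$ when $\varphi''(x)\ne0$, and hence on a dense open set. We work in that set. A kernel vector of $d\Phi$ is mapped by the Hessian to a multiple of $\dot G$, so it is proportional to $\rho(B)$. Let $\partial$ denote differentiation along the vector field $\rho(B)$. Then
$$\partial\dot G=\dot G,\qquad\partial g=\eta,\qquad\partial\xi=\eta+\xi.$$
The equation $\partial\Phi=0$ gives $\partial s=\sigma\eta/(2\xi)=\eta/(2\tau)$. Differentiating $\sigma\tau=\xi$ then yields
$$\eta\,\{\sigma(2\tau_r+\tau_s/\tau)-1\}=2\sigma\tau,\tag{A.5}$$
where the subscripts denote partial derivatives.

*Case 1: $B_0=O$ and $\rho(x)=x/\kappa$ for a constant $\kappa\ne0$.* Here $s_0=0$ and $\varphi'$ is proportional to $x^\kappa$, so $\kappa>0$. With $g_0=g(O)$,
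$$\xi=\kappa\eta=(\kappa+1)(g-g_0),\qquad\partial s=s/(2\kappa).$$
Along an integral curve, $g-g_0=Cs^{2\kappa+2}$ for some $C>0$. Therefore
$$\tau(g_0+Cs^{2\kappa+2},s)=(\kappa+1)Cs^{2\kappa+1}$$
on an interval of $s$. By analyticity this holds for all smaller $s>0$. Letting $s\to0$ gives $\tau(g_0,0)=0$, contrary to (A2).

*Case 2: otherwise.* We first note that $B_0$ is scalar only if $B_0=O$, because the removed rows are generic. Choose an orthonormal basis in which $B_0=\operatorname{diag}(b_1,\dots,b_p)$. At $B=\operatorname{diag}(x_1,\dots,x_p)$,
$$\frac{\partial(g,\xi,\eta)}{\partial x_i}=\varphi'(x_i)\Big(1,\ 1+\frac{x_i-b_i}{\rho(x_i)},\ 1+\rho'(x_i)\Big).\tag{A.6}$$

If $dg\wedge d\xi$ vanished on an open set, it would vanish on the whole cone. By (A.6), all the functions $(x-b_i)/\rho(x)$ would equal one nonzero constant, and we would be in Case 1. Since $\xi$ is a function of $(g,s)$, the image of $B\mapsto(g,s)$ therefore contains an open set.

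By (A.5), $\eta$ is nonzero and is also a function of $(g,s)$. Thus $dg\wedge d\xi\wedge d\eta=0$. Because $\eta\det\varphi''(B)$ is analytic, this identity extends to all positive definite $B$ with $\det\varphi''(B)\ne0$. By (A.6), the $p$ points
$$\big((x_i-b_i)/\rho(x_i),\ \rho'(x_i)\big),\qquad i=1,\dots,p,$$
are always collinear. We claim that, for some constants $c_0,c_1,c_2$,
$$\eta=c_0+c_1g+c_2\xi,\quad\text{with }c_2=0\text{ unless }B_0=O.\tag{A.7}$$

If $\rho'$ is constant, the claim follows from $(\varphi'\rho)'=(1+\rho')\varphi'$. Otherwise, fix $x_2$ and $x_3$ with $\rho'(x_2)\ne\rho'(x_3)$. The line through the second and third points contains the curves traced by all the other points. The first curve is nonconstant, so the line contains the second and third curves too. Hence
$$(x-b_i)/\rho(x)=c_3+c_4\rho'(x)\quad\text{for all }i.$$
The $b_i$ are therefore equal, and $B_0=O$. Also $c_4\ne0$, since we are not in Case 1. Integrating (A.6) and using orthogonal invariance gives (A.7).

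Substitute $\eta=c_0+c_1r+c_2\sigma\tau$ in (A.5). The result is an analytic identity in $(r,s)$ on an open set, so it holds on $g(\mathcal P)\times[0,k]$. At $s=s_0$ it gives $c_0=c_1=0$. Thus $\eta=c_2\xi$ with $c_2\ne0$, and $B_0=O$. Taking $B=xI_p$ gives $\rho(x)=c_2x$, which is Case 1. This contradiction proves the lemma. ∎

Let $\Omega$ be the set of classes, up to scalar multiples, of the matrices $\Gamma$ occurring in solutions. Put $N=\#\Omega$. The group $\mathfrak G$ acts on $\Omega$.

*Step 1: limiting solutions.* Fix $S\subset\{2,\dots,a\}$ with $\#S=\nu-1$. Define $\Phi_S\in\operatorname{Sym}$ by
$$\ell_1(\Phi_S)=w_1,\qquad\ell_j(\Phi_S)=0\quad(j\in S).$$
For any nonsingular $H\in\operatorname{Sym}$, the directions with $v'Hv=0$ form an irreducible quadric. Their matrices $vv'$ span $H^\perp$, since a quadratic form vanishing on this quadric is a multiple of $v'Hv$. Every nonsingular $H$ is therefore a value of the rational map $(w_1,v_1,(v_j)_{j\in S})\mapsto\Phi_S$. So $\Phi_S$ is generic over $K_1$.

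By Lemma A.4, there is a point $\lambda_S=(B_S,\Gamma_S)$ of $\Lambda$ with $\Phi(\lambda_S)=\Phi_S$. It is generic over $K_1$ and algebraic over $K_1(\Phi_S)$. In particular, $\Lambda$ is smooth there, $d\Phi$ is bijective, $\sigma\ne0$, and $B_S-B_0$ is nonsingular. By genericity, $\ell_j(\Gamma_S)\ne0$ for $j\notin S$.

Expand $B_S-B_0=\sum_{j\in S\cup\{1\}}x_jV_j$. Pairing with $\Gamma_S$ gives $\sigma=x_1\ell_1(\Gamma_S)$, and so
$$x_1\ell_1(\Gamma_S)^2=w_1.$$

We show that $x_j\ne0$ for $j\in S$. Over the algebraic closure of $K_1(\Phi_S)$, the tuple $(v_1,(v_j)_{j\in S})$ has transcendence degree
$$1+\nu(p-1)-\nu=(p-1)+(\nu-1)(p-2).$$
It is thus a generic point of the product of the space of directions with $\nu-1$ copies of the quadric of $\Phi_S$. The matrices $B_S-B_0$ and $V_1$ are linearly independent, because their ranks differ. Also $B_S-B_0\notin\Phi_S^\perp$. Hence the matrices $vv'$ of $\nu-2$ generic points of the quadric complete these two to a basis. This excludes $x_j=0$.

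*Step 2: counting.* Keep $w_1$ and the directions fixed, and replace $w_j$ by $\epsilon_j^2$ for $j\ge2$. Near $(\lambda_S,0)$, define analytic functions $x_j(\lambda,\epsilon)$ by
$$B-B_0-\sum_{j\notin S\cup\{1\}}\frac{\epsilon_j^2V_j}{\ell_j(\Gamma)^2}=\sum_{j\in S\cup\{1\}}x_j(\lambda,\epsilon)V_j.$$
Fix branches of $\sqrt{x_j}$ for $j\in S$. For any choice of signs, consider the system
$$x_1\ell_1(\Gamma)^2=w_1,\qquad\sqrt{x_j}\,\ell_j(\Gamma)=\pm\epsilon_j\quad(j\in S).\tag{A.8}$$
When all $\epsilon_j\ne0$, it implies (A.1). When $\epsilon=0$, it holds at $\lambda_S$, and we have the identities
$$\ell_j(\Phi)=\sigma\ell_j(\Gamma),\qquad\ell_1(\Phi)=x_1\ell_1(\Gamma)^2+\ell_1(\Gamma)\sum_{j\in S}x_j\ell_j(\Gamma).$$
A tangent vector annihilated by the differentials of (A.8) is therefore annihilated by $d\Phi$, and so is zero. The implicit function theorem gives a solution near $\lambda_S$ for each choice of signs and all small $\epsilon$.

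For $j\notin S$, the ratio $\ell_j(\Gamma)/\ell_1(\Gamma)$ has a nonzero limit as $\epsilon\to0$. For $j\in S$, it equals $\pm\epsilon_j\{c_{S,j}+o(1)\}$, where $c_{S,j}\ne0$ does not depend on the signs. Different sets or signs thus give nonproportional matrices $\Gamma$. Choose $\epsilon$ small and generic over $K(w_1)$. The new weights are then conjugate to $w$ over $K$, and hence
$$N\ge2^{\nu-1}\binom{a-1}{\nu-1}>24.$$

*Step 3: transitivity.* Take four solutions whose forms $q_i(v)=v'\Gamma_iv$ are pairwise nonproportional. Being conjugate to $v'\hat\Gamma v$, these forms are nonsingular, and so irreducible.

Suppose that the four solutions are not independent. Then there are quadratic forms $b_i$, not all zero, such that $\sum_{i=1}^4b_i/q_i^2$ vanishes at every $v_j$. This rational function is nonzero, because the $q_i$ are pairwise coprime. After scaling the $b_i$, the coefficients of all eight forms have transcendence degree at most $8\nu-1$ over $\mathbb Q$. Each $v_j$ lies on a hypersurface defined by these coefficients. Therefore
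$$a(p-1)\le8\nu-1+a(p-2),$$
contrary to $a\ge8\nu$.

By Lemma A.3, $\mathfrak G$ is 4-transitive on $\Omega$. By the classification of finite simple groups, a 4-transitive group of degree $N>24$ contains $\mathfrak A_N$ (Cameron, 1981). Lemma A.3 gives $\operatorname{sd}(\hat\delta)\ge N$. This proves Theorem 2.

### A.4. Proof of Proposition 1

Write $\Gamma=H/h$ with $H_{11}=1$, and substitute
$$B=B_0+h^2\sum_{j\le a}\frac{w_jV_j}{\ell_j(H)^2},\qquad s=s_0+h\sum_{j\le a}\frac{w_j}{\ell_j(H)}$$
in $R_0(B,s)H=hR_1(B,s)$. Multiplying by $\prod_j\ell_j(H)^{2e}$ gives $\nu$ polynomial equations over $K_0(Z)$. They have degree at most $2ea+1$ in the $\nu-1$ free entries of $H$, and at most $2e+1$ in $h$.

The root corresponding to $\hat\delta$ is isolated. Indeed, every nearby root gives a point $(B,s)$ on the hypersurface
$$(s-s_0)R_0=\langle B-B_0,R_1\rangle.$$
This equation is nontrivial, as is seen by taking $s=s_0$ and $B=B_0+I_p$. So $(B,\Gamma)$ has transcendence degree at most $\nu$ over $K$, and by (A.2) it is algebraic over $K(w)$. There are thus only countably many nearby roots, which excludes a component of positive dimension.

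The conjugates of this root over $K_0(Z)$ are isolated too. The bihomogeneous Bézout theorem (Morgan & Sommese, 1987) bounds the number of isolated roots by $\nu(2e+1)(2ea+1)^{\nu-1}$. This bounds the degree of $K_0(Z)(\hat\delta)$ over $K_0(Z)$. Adjoining a primitive element proves Proposition 1.

### A.5. Proof of Theorem 3

Put $\tau=\alpha p/(2n)$ and $\Sigma_0=I_p+B_0$. Equation (2.1) becomes
$$(\tau\Gamma)^{-1}=\Sigma_0+\sum_{j\le a}\frac{z_jz_j'}{(z_j'\Gamma z_j)^2}.\tag{A.9}$$
For $p=1$, this is a quadratic equation. For $a=1$, (2.1) reads $c\hat\delta_1=\tau(1+c\hat\delta_1^2)$ with $c=z_1'\Sigma_0^{-1}z_1$. The case $a=0$ is trivial. From now on, let $p\ge2$ and $a\ge2$.

Regard $z_1,\dots,z_a$ as complex variables. The substitution $\tilde z_j=z_j/(z_j'\Gamma z_j)$ is an involution, and it turns (A.9) into
$$(\tau\Gamma)^{-1}=\Sigma_0+\sum_j\tilde z_j\tilde z_j'.$$
So (A.9) has independent differentials and defines an irreducible variety of dimension $ap$. Its projection $\pi_a$ to $(z_1,\dots,z_a)$ is dominant: for small $\tilde z$, its leading term is the birational map $\tilde z_j\mapsto\tau\tilde z_j/(\tilde z_j'\Sigma_0^{-1}\tilde z_j)$.

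The Galois group of $\hat\Gamma$ over $K_1(z_1,\dots,z_a)$ is therefore the monodromy group of $\pi_a$ (Harris, 1979). By Lemma A.1, the lower bound follows once we show that this group has $\mathfrak A_8$ as a section.

*Step 1: an octic for $a=2$.* Let $M=\tau^{-2}(z_i'\Sigma_0^{-1}z_j)_{i,j\le2}$, and put
$$m_1=M_{11},\quad m_2=M_{22},\quad m_3=|M|/m_2,\quad\chi_i(x)=x^2-m_ix+m_i.$$
Set $x=1/(\tau\delta_1)$, $y=1/(\tau\delta_2)$ and $\Pi=x^2y^2+m_1y^2+m_2(x^2+m_3)$. Up to an additive constant,
$$\operatorname{GIC}/n=\log\Pi-2\log(xy)-2/x-2/y.$$
The stationarity equations are
$$\Pi=x(m_1y^2+m_2m_3)=m_2y(x^2+m_3).$$
They imply $y^2\chi_1=-m_2\chi_3$ and
$$y\,\chi_1(x)(x^2+m_3)=(m_3-m_1)x^3.\tag{A.10}$$
Eliminating $y$ gives
$$m_2\chi_1(x)\chi_3(x)(x^2+m_3)^2+(m_3-m_1)^2x^6=0.\tag{A.11}$$

*Step 2: its Galois group.* Since $p\ge2$, complex vectors $z_1,z_2$ realize every nonsingular symmetric $M$. Specialize to $m_1=-1/2$ and $m_3=-1$, and vary $m_2$ by scaling $z_2$. Equation (A.11) becomes $\psi(x)=-1/(2m_2)$, where
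$$\psi(x)=\frac{(x+1)^3(x-1)^2(2x-1)(x^2+x-1)}{x^6}.$$
The monodromy group of $\psi$ is transitive of degree 8. Loops around $0$ and $\infty$ give elements of cycle types $(3,2,1,1,1)$ and $(6,2)$. Powers of the first give a transposition and a 3-cycle.

Suppose that the group is imprimitive. The 3-cycle excludes blocks of size two, so there are two blocks of size four. By Lüroth's theorem, $\psi=\psi_1\circ\psi_2$ with $\deg\psi_1=2$. The element of type $(6,2)$ interchanges the blocks, so $\psi_1$ has a double pole. After a Möbius change of the middle variable, $\psi=\psi_2^2+c$. Comparing poles gives
$$x^6\psi(x)=T(x)^2+cx^6$$
for a quartic $T$. The constant term forces $T(0)=\pm1$. The coefficients of $x,\dots,x^4$ then force all coefficients of $T$ to be rational. But the square of its leading coefficient is 2, a contradiction.

A primitive group containing a transposition is symmetric, so the monodromy group of $\psi$ is $\mathfrak S_8$. Using the scale of $z_2$ as the parameter adjoins $\sqrt{m_2}$, which leaves a subgroup containing $\mathfrak A_8$. The group of a separable specialization embeds in the generic group. Hence the Galois group of (A.11) contains $\mathfrak A_8$, and $\mathfrak A_8$ is a section of the monodromy group of $\pi_2$.

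In particular, (A.11) is irreducible, so (A.10) expresses $y$ rationally in $x$. Thus $\operatorname{sd}(\hat\delta)=8$ when $a=2$.

*Step 3: $a\ge3$.* On the subspace $z_3=\dots=z_a=z_1$, equation (A.9) is the equation for two rows, with $z_1$ replaced by $z_1/\sqrt{a-1}$. Choose finitely many loops in this subspace that generate the monodromy group of $\pi_2$ and along which its solutions are nondegenerate.

These solutions persist near the loops, by the implicit function theorem. The set over which $\pi_a$ fails to be a covering lies in a proper algebraic subset. We can therefore perturb the loops and their base point off this set without changing the induced permutations of these solutions. The monodromy group of $\pi_2$ is thus a section of that of $\pi_a$, and $\operatorname{sd}(\hat\delta)\ge8$. This proves Theorem 3.
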